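# A Short Proof of the Uniform Convergence Bound for Gini Distance Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gini distance covariance measures the dependence of a numerical feature on a categorical label. Zhang, Dang, Nguyen, Wilkins, and Chen proved that, for a kernel distance bounded by one, each tail of its estimation error is at most $\exp(-n\epsilon^2/12.5)$, whatever the number and the probabilities of the classes. This paper gives a short proof from first principles, which also lowers the constant to $8$. Once the labels are fixed, the classes are independent, and each contributes to the logarithm of the exponential moment at most a fixed multiple of its size. The sizes add up to $n$, so they never need to be controlled. The companion bound for distance covariance and the comparison of Type II errors are recovered as well, with $14$ in place of $512$.

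## 1 Introduction

Feature screening ranks many features by their estimated dependence on a label. The ranking is reliable only if all the estimates are accurate at once, which calls for exponential tail bounds. For a categorical label, Gini distance covariance [2] is a convenient alternative to distance covariance [3]. It is the mean distance between two observations minus the mean distance within a class.

The main theorem of Zhang et al. [1, Theorem 4] is a distribution-free tail bound for the kernel version of this statistic. Their error bounds, critical values, and comparison with distance covariance all rest on it. The difficulty is that the class sizes are random and enter both the weights and the denominators of the estimator, while the bound must not depend on the number or the rarity of the classes.

### 1.1 Related Work

#### 1.1.1 Bounded Differences

The constants $12.5$, $2$, and $512$ in [1] are those given by McDiarmid's inequality [4] for differences $5/n$, $2/n$, and $32/n$. (The copy of [1] available to us omits the appendices, so we infer the method from the constants.) That route combines a martingale inequality with a perturbation analysis. Replacing one observation may move it to another class, which changes two sums and two denominators and may leave a class with too few points.

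#### 1.1.2 U-Statistics

Hoeffding [5] bounded the exponential moments of a U-statistic by writing it as an average of means of independent variables. Song et al. [6] applied his inequality to the Hilbert-Schmidt Independence Criterion, and Li et al. [7] used his method for distance correlation.

The work closest in method to ours is that of Sang and Dang [8], who treated Gini distance correlation for unbounded features. They combined Hoeffding's representation with a separate tail bound for each class proportion. Their result assumes comparable class probabilities and weakens as the number of classes grows, so it does not give the theorem of [1]. Conditioning on the label sequence is also a known device. Agarwal et al. [9] used it for the area under the ROC curve.

### 1.2 An Overview of the Proposed Approach

We apply Hoeffding's averaging inside each class and multiply the conditional exponential moments before passing to tails. This has three consequences.

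- *The class sizes drop out.* A class of size $n_k$ contributes a factor $\exp(3n_ks^2/8)$, and the product of these factors is not random. No martingale, replacement of observations, or union bound over classes is needed.
- *One lemma covers both terms.* The overall mean distance is the within-class mean distance for a constant label.
- *The result is stronger.* The constant improves from $12.5$ to $8$, and the distance may be any symmetric measurable function with values in $[0,1]$.

### 1.3 Outline of the Paper

Section 2 fixes notation. Section 3.1 defines the estimator, and Section 3.2 contains the main theorem with its entire proof. Section 3.3 and the Appendix recover the comparison with distance covariance and are not needed for the main theorem. Section 4 concludes.

## 2 Gini Distance Covariance

Let $X\in\mathbb R^q$ have distribution $F$, and let $Y\in\{1,\dots,K\}$, $K\ge1$, have $\Pr(Y=k)=p_k>0$. Write $F_k$ for the distribution of $X$ given $Y=k$. A Mercer kernel $\kappa$, that is, a continuous positive definite kernel, induces the distance

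$$d_\kappa(x,x')=\sqrt{\kappa(x,x)+\kappa(x',x')-2\kappa(x,x')}.$$

For independent $X,X'\sim F$ and $X_k,X_k'\sim F_k$, put

$$\Delta=\mathbb E\,d_\kappa(X,X'),\qquad \Delta_k=\mathbb E\,d_\kappa(X_k,X_k'),\qquad W=\sum_k p_k\Delta_k,$$

and let $T_k=2\,\mathbb E\,d_\kappa(X_k,X)-\Delta_k-\Delta$. The generalized Gini distance covariance is

$$\mathrm{gCov}_\kappa(X,Y)=\sum_k p_kT_k=\Delta-W, \tag{1}$$

where the second equality follows from $F=\sum_kp_kF_k$.

## 3 Dependence Tests

This section defines the estimator, proves the tail bounds, and derives their consequences for testing.

### 3.1 Estimation

Let $(x_1,y_1),\dots,(x_n,y_n)$, $n\ge2$, be an iid sample of $(X,Y)$, and let $n_k$ count the points with label $k$. Let $\hat\Delta$ be the average of $d_\kappa(x_i,x_j)$ over all pairs $i\ne j$, and $\hat\Delta_k$ the average over those pairs with $y_i=y_j=k$. The estimator of (1) is

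$$\mathrm{gCov}_\kappa^n=\hat\Delta-\hat W,\qquad \hat W=\sum_k\frac{n_k}{n}\hat\Delta_k .$$

Zhang et al. define it only on samples with all $n_k>2$. For the analysis we extend it to every sample by setting

$$\hat\Delta_k=\Delta_k\quad\text{if } n_k\le1. \tag{2}$$

This preserves the identity $\mathbb E[n_k\hat\Delta_k\mid n_k]=n_k\Delta_k$ used in [1, Theorem 3], and it changes nothing where their estimator is defined. In particular, our bounds apply to the probability that their estimator is defined and deviates by at least $\epsilon$.

As in the statement in [1], the probabilities are unconditional. The theorem would be false conditionally on all $n_k>2$. For example, take $n=6$ and two equally likely classes concentrated at points a distance $\delta>0$ apart. The condition forces $\mathrm{gCov}^n_\kappa=3\delta/5$, whereas $\mathrm{gCov}_\kappa(X,Y)=\delta/2$.

### 3.2 Uniform Convergence Bounds

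The first statement is [1, Theorem 4] with $8$ in place of $12.5$. The second is [1, Theorem 5].

**Theorem 1.** *Suppose that $0\le d_\kappa\le1$. For every $\epsilon>0$,*

$$\Pr\left[\mathrm{gCov}_\kappa^n-\mathrm{gCov}_\kappa(X,Y)\ge\epsilon\right]\le\exp\left(-\frac{n\epsilon^2}{8}\right),$$

$$\Pr\left[\mathrm{gCov}_\kappa(X,Y)-\mathrm{gCov}_\kappa^n\ge\epsilon\right]\le\exp\left(-\frac{n\epsilon^2}{8}\right).$$

**Theorem 2.** *Under the same assumptions, $\Pr[\hat\Delta-\Delta\ge\epsilon]$ and $\Pr[\Delta-\hat\Delta\ge\epsilon]$ are each at most $\exp(-n\epsilon^2/2)$.*

Our only tool is the following classical estimate of Hoeffding [5]. We include its standard proof.

**Lemma 3.** *Let $z_1,\dots,z_m$ be iid, let $1\le r\le m$, and let $h$ be measurable with values in $[0,1]$. Let $U$ be the average of $h(z_{i_1},\dots,z_{i_r})$ over all ordered $r$-tuples of distinct indices. For every real $\lambda$,*

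$$\mathbb E\,e^{\lambda(U-\mathbb EU)}\le\exp\left(\frac{\lambda^2}{8\lfloor m/r\rfloor}\right).$$

*Proof.* Let $Z=h(z_1,\dots,z_r)$ and $\psi(u)=\log\mathbb E\,e^{u(Z-\mathbb EZ)}$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''(u)\le1/4$, because it is the variance of $Z\in[0,1]$ under the probability with density proportional to $e^{uZ}$. Hence $\psi(u)\le u^2/8$.

Put $\ell=\lfloor m/r\rfloor$. For each ordering of the sample, average $h$ over the first $\ell$ disjoint blocks of $r$ consecutive points. Each such mean consists of $\ell$ independent copies of $Z$, and by symmetry $U$ is the average of these means over all orderings. Convexity of the exponential gives $\mathbb E\,e^{\lambda(U-\mathbb EU)}\le e^{\ell\psi(\lambda/\ell)}\le e^{\lambda^2/(8\ell)}$. ∎

**Lemma 4.** *If $0\le d_\kappa\le1$, then $\mathbb E\,e^{sn(\hat W-W)}\le e^{ns^2/2}$ for every real $s$.*

*Proof.* Write

$$n(\hat W-W)=\sum_{k=1}^K n_k(\hat\Delta_k-\Delta_k)+\sum_{i=1}^n(\Delta_{y_i}-W),$$

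and condition on $\mathbf y=(y_1,\dots,y_n)$. The second sum is then constant, the classes are independent, and the points of class $k$ are iid from $F_k$. If $n_k\ge2$, then $\lfloor n_k/2\rfloor\ge n_k/3$, so Lemma 3 with $r=2$ and $\lambda=sn_k$ gives

$$\mathbb E\left[e^{sn_k(\hat\Delta_k-\Delta_k)}\,\middle|\,\mathbf y\right]\le e^{3n_ks^2/8}.$$

By (2), this also holds if $n_k\le1$. Multiplying over $k$, using $\sum_kn_k=n$, and averaging over $\mathbf y$, we obtain

$$\mathbb E\,e^{sn(\hat W-W)}\le e^{3ns^2/8}\;\mathbb E\,e^{s\sum_i(\Delta_{y_i}-W)}\le e^{3ns^2/8}\,e^{ns^2/8}=e^{ns^2/2}.$$

The second inequality is Lemma 3 with $r=1$ and $\lambda=sn$, since the $\Delta_{y_i}$ are iid in $[0,1]$ with mean $W$. ∎

*Proof of Theorems 1 and 2.* Giving every point the same label turns $\hat W$ and $W$ into $\hat\Delta$ and $\Delta$. Lemma 4 therefore also gives

$$\mathbb E\,e^{sn(\hat\Delta-\Delta)}\le e^{ns^2/2}. \tag{3}$$

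The estimation error is $V=(\hat\Delta-\Delta)-(\hat W-W)$. By the Cauchy-Schwarz inequality,

$$\mathbb E\,e^{snV}\le\left(\mathbb E\,e^{2sn(\hat\Delta-\Delta)}\;\mathbb E\,e^{-2sn(\hat W-W)}\right)^{1/2}\le e^{2ns^2}.$$

Markov's inequality with $s=\pm\epsilon/4$ yields

$$\Pr[\pm V\ge\epsilon]\le e^{-n\epsilon^2/4}\,e^{n\epsilon^2/8}=e^{-n\epsilon^2/8},$$

which is Theorem 1. The same step applied to (3) with $s=\pm\epsilon$ gives Theorem 2. ∎

For $c>0$ and $0<t<1/2$, the test in [1] decides between

$$H_0:\ \mathrm{gCov}_\kappa(X,Y)=0\qquad\text{and}\qquad H_1:\ \mathrm{gCov}_\kappa(X,Y)\ge2cn^{-t}$$

by rejecting $H_0$ when $\mathrm{gCov}^n_\kappa\ge cn^{-t}$.

**Corollary 5.** *If $0\le d_\kappa\le1$, the Type I and Type II error probabilities of this test are each at most $\exp(-c^2n^{1-2t}/8)$.*

*Proof.* A Type I error requires $V\ge cn^{-t}$, and a Type II error requires $-V\ge cn^{-t}$. Apply Theorem 1. ∎

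### 3.3 Connections to Generalized Distance Covariance

Lemma 3 also gives the companion bound [1, Theorem 8], in which $Y$ may be numerical. Given Mercer kernels $\kappa_X$ and $\kappa_Y$ and an iid sample of size $n\ge4$, put $a_{ij}=d_{\kappa_X}(x_i,x_j)$ and $b_{ij}=d_{\kappa_Y}(y_i,y_j)$. With a dot denoting summation over an index, set

$$A_{ij}=a_{ij}-\frac{a_{i\cdot}+a_{j\cdot}}{n-2}+\frac{a_{\cdot\cdot}}{(n-1)(n-2)}\qquad(i\ne j),$$

and define $B_{ij}$ from $b$ in the same way. The generalized distance covariance and its estimator [10] are

$$\mathrm{dCov}=\mathbb E[a_{12}b_{12}]+\mathbb E[a_{12}]\,\mathbb E[b_{12}]-2\,\mathbb E[a_{12}b_{13}],\qquad \mathrm{dCov}^n=\frac{1}{n(n-3)}\sum_{i\ne j}A_{ij}B_{ij}. \tag{4}$$

**Theorem 6.** *Suppose that both distances take values in $[0,1]$. For every $\epsilon>0$ and either sign,*

$$\Pr\left[\pm(\mathrm{dCov}^n-\mathrm{dCov})\ge\epsilon\right]\le\exp\left(-\frac{\lfloor n/4\rfloor\epsilon^2}{2}\right)\le\exp\left(-\frac{n\epsilon^2}{14}\right).$$

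The proof is in the Appendix.

Now let $Y$ be categorical again, with $b_{ij}=\mathbf 1[y_i\ne y_j]$ and $\kappa_X=\kappa$. The next statement sharpens [1, Theorem 9], and its deduction from the two tail bounds follows [1]. It uses the fact that Hilbert spaces have negative type [11]: if $P,P',Q,Q'$ are independent integrable elements of a separable Hilbert space, with $P'$ distributed as $P$ and $Q'$ as $Q$, then

$$2\,\mathbb E\|P-Q\|\ge\mathbb E\|P-P'\|+\mathbb E\|Q-Q'\|.$$

Applied in the reproducing kernel Hilbert space of $\kappa$, this says that $T_k\ge0$.

**Theorem 7.** *Suppose that $0\le d_\kappa\le1$ and $\mathrm{dCov}>0$. Then $\gamma=\frac12\left(\mathrm{gCov}_\kappa(X,Y)-\mathrm{dCov}\right)$ is positive, and for every threshold $\tau$,*

$$\Pr\left[\mathrm{gCov}^n_\kappa<\tau\le\mathrm{dCov}^n\right]\le\exp\left(-\frac{n\gamma^2}{8}\right)+\exp\left(-\frac{n\gamma^2}{14}\right).$$

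*Proof.* Substitute $b_{ij}=1-\sum_k\mathbf 1[y_i=y_j=k]$ into the first formula of (4). The constant $1$ cancels, and the three terms contribute $-p_k^2\Delta_k$, $-p_k^2\Delta$, and $2p_k^2\,\mathbb E\,d_\kappa(X_k,X)$ for each $k$. This gives the identity $\mathrm{dCov}=\sum_kp_k^2T_k$ of [1], [2].

Since $\mathrm{dCov}>0$, some $T_k$ is positive. This forces $K\ge2$, so every $p_k<1$. By (1),

$$2\gamma=\sum_kp_k(1-p_k)T_k>0.$$

If $\mathrm{gCov}^n_\kappa<\mathrm{dCov}^n$, then either $\mathrm{gCov}_\kappa(X,Y)-\mathrm{gCov}^n_\kappa\ge\gamma$ or $\mathrm{dCov}^n-\mathrm{dCov}\ge\gamma$. Theorems 1 and 6 bound the probabilities of these two events. ∎

## 4 Conclusions

The uniform convergence bound for Gini distance covariance follows from Hoeffding's averaging within each class and the identity $\sum_kn_k=n$. The argument explains why neither the number of classes nor their probabilities appear in the bound. Three limitations should be noted.

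- We do not claim that $8$ is optimal. For instance, the rounding in Lemma 3 can be avoided with additional tools [12], [13].
- When $4$ divides $n$, Theorems 1 and 6 give the same bound. The gap between $12.5$ and $512$ therefore does not by itself show that one statistic converges faster than the other.
- The characterization of independence and the limit distributions in [1] are separate results, which are neither used nor reproved here.

## Appendix: Proof of Theorem 6

It is known that $\mathrm{dCov}^n$ is a U-statistic of order four [6], [14], and the product form of the kernel below appears in Bergsma and Dassios [15]. We verify both directly. For distinct $i,j,u,v$, put

$$\alpha_{ijuv}=a_{ij}+a_{uv}-a_{iu}-a_{jv},\qquad \beta_{ijuv}=b_{ij}+b_{uv}-b_{iu}-b_{jv}.$$

Fix $i\ne j$ and sum over ordered pairs of distinct $u,v\notin\{i,j\}$. Since $b$ is symmetric with zero diagonal,

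$$\begin{aligned}\sum_{u,v}\beta_{ijuv}&=(n-2)(n-3)b_{ij}+(b_{\cdot\cdot}-2b_{i\cdot}-2b_{j\cdot}+2b_{ij})-(n-3)(b_{i\cdot}+b_{j\cdot}-2b_{ij})\\&=(n-1)(n-2)B_{ij}.\end{aligned}$$

The quantity $\beta_{ijuv}$ changes sign under each of the exchanges $j\leftrightarrow u$ and $i\leftrightarrow v$. The first exchange shows that $\sum_{j\ne i}B_{ij}=0$ for every $i$. As $B$ is symmetric, $A_{ij}$ may therefore be replaced by $a_{ij}$ in (4). Writing $\operatorname{avg}$ for the average over ordered quadruples of distinct indices, we get

$$\mathrm{dCov}^n=\operatorname{avg}\left(a_{ij}\beta_{ijuv}\right)=\operatorname{avg}\left(\tfrac14\,\alpha_{ijuv}\beta_{ijuv}\right).$$

The second equality holds because, by the two exchanges and their composition, the four signed terms of $\alpha_{ijuv}$ contribute equally.

The first form has expectation $\mathrm{dCov}$, and the second has a kernel with values in $[-1,1]$. Apply Lemma 3 with $r=4$, $h=\frac12(1+\frac14\alpha\beta)$, and $2\lambda$ in place of $\lambda$. With $\ell=\lfloor n/4\rfloor$, it gives

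$$\mathbb E\,e^{\lambda(\mathrm{dCov}^n-\mathrm{dCov})}\le e^{\lambda^2/(2\ell)}.$$

Markov's inequality with $\lambda=\pm\ell\epsilon$ proves the first bound. The second follows from $n\le4\ell+3\le7\ell$. ∎
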